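# Exact bootstrap distributions and quantiles of the sample mean: short proofs of hardness and approximability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsimas and Sturt proved that the exact bootstrap distribution and quantiles of the sample mean are $\#P$-hard to compute, when the data and the threshold or quantile level are given in binary. We give a short proof of this theorem. A bootstrap sample has only $n$ draws, so data whose digits in base $n+1$ are zeros and ones can be summed without carries. Karp's encoding of sets as integers therefore turns the bootstrap into a count of exact covers, such as perfect matchings. We also give a short proof of their approximation scheme for the quantiles, by rounding the data once. For $n$ nonnegative integers of at most $L$ bits and $0<\epsilon\le1$, this lowers the bit complexity of a $(1+\epsilon)$-factor approximation from $\tilde O(n^4L/\epsilon)$ to $\tilde O(n^2L/\epsilon)$.

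*Index terms—* Bootstrap method, counting complexity, exact covers, deterministic approximation algorithms.

## 1 Introduction

The bootstrap [Efron, 1979] assesses the uncertainty in the mean of data $z_1,\dots,z_n$ by drawing $n$ times from the data with replacement. A *bootstrap sample* is a sequence of indices $(i_1,\dots,i_n)\in\{1,\dots,n\}^n$, and its *sum* is $z_{i_1}+\dots+z_{i_n}$. The exact bootstrap distribution and quantiles of the mean are

$$G(\alpha):=\frac{1}{n^n}\,\bigl|\{(i_1,\dots,i_n): z_{i_1}+\dots+z_{i_n}\le n\alpha\}\bigr|,\qquad H(\beta):=\min\{\alpha: G(\alpha)\ge\beta\},\tag{1}$$

for $\beta\in(0,1)$. For example, $[H(0.025),H(0.975)]$ is the 95% percentile confidence interval.

These quantities are usually estimated by simulation. Bertsimas and Sturt [2017] asked whether they can be computed deterministically. Their main complexity theorem states that computing $G$ or $H$ exactly is $\#P$-hard. They complemented it with a fully polynomial-time approximation scheme (FPTAS) for $H$ on positive integer data. In this paper, we give simpler proofs of both results.

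Throughout, $n\ge2$, the data lie in $\mathbb N=\{0,1,2,\dots\}$, and numbers are written in binary. As in their work, hardness is under polynomial-time Turing reductions, with the rational number $\alpha$ or $\beta$ part of the input. We write $\tilde O(g)$ for $O(g\log^c g)$ with $c$ a constant.

### 1.1 Literature review

**Hardness of counting.** The only earlier proof of the hardness theorem that we know is that of Bertsimas and Sturt. (Our comparisons and statement numbers refer to their 2017 preprint.) They reduce from counting the binary solutions of $\mathbf a^T\mathbf x=b$. Their data points combine three fields: a counter, a selector, and a weight $a_i$. To keep the fields apart, they bound how often each point can be drawn and then argue that all coefficients of a signed expansion vanish. The count follows from two opposite inequalities.

We use instead the encoding with which Karp [1972] reduced exact cover to knapsack. It is classical that knapsack remains $NP$-hard when items may be repeated [Lueker, 1975], and that counting exact covers is $\#P$-hard [Valiant, 1979, Hunt et al., 1998]. Our observation is that Karp's encoding already gives the right count under bootstrap sampling, so none of the three fields needs to be added to it. From Bertsimas and Sturt we keep the zero data point that absorbs unused draws, as well as the passage to $G$ by subtraction and to $H$ by binary search. Haase and Kiefer [2016] use these last two steps for the $K$th largest subset problem.

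**Deterministic algorithms.** The FPTAS of Bertsimas and Sturt follows dynamic programs for counting knapsack solutions [Gopalan et al., 2011, Štefankovič et al., 2012]; see also Li and Shi [2014]. It rounds partial sums to a geometric grid after every draw. Its analysis needs an induction on the accumulated error and a floating-point construction of the grid. They also give a pseudopolynomial exact algorithm based on polynomial multiplication, building on Nesterov [2004] and Kronecker [1882]. Pitschel [2019] approximates the bootstrap distribution by Fourier methods.

Our scheme applies a truncated form of their exact algorithm to rounded data. Rounding the input is the method of Ibarra and Kim [1975] for knapsack, and searching for the right scale is also standard [Hassin, 1992].

### 1.2 Contributions and Structure

1. We prove that computing $G(\alpha)$ and $H(\beta)$ is $\#P$-hard, even for distinct integer data. This recovers Theorems 2.1 and 2.2 and Corollary 2.1 of Bertsimas and Sturt in full. The proof rests on one counting identity, which follows from the uniqueness of digits. The only outside fact it needs is the $\#P$-hardness of either counting perfect matchings or #3SAT.

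2. We give an FPTAS for $H(\beta)$ on nonnegative integer data, with an error analysis that needs no grid and no induction. For $L$-bit data and $0<\epsilon\le1$, it tabulates approximations of all quantiles in $\tilde O(n^2L/\epsilon)$ bit operations.

Section 2 proves the hardness theorem. Section 3, which can be read independently, treats the approximation scheme. Section 4 concludes.

## 2 Computational Complexity

In this section, we show that the bootstrap counts exact covers. Given nonempty subsets $A_1,\dots,A_{n-1}$ of a finite set $V$, an *exact cover* is a set of indices $I$ such that each element of $V$ lies in $A_i$ for exactly one $i\in I$. When the $A_i$ are the edges of a graph on $V$, the exact covers are its perfect matchings.

### 2.1 Complexity of the bootstrap distribution and quantiles

We give each element of $V$ its own digit.

**Lemma 2.1.** *Let $A_1,\dots,A_{n-1}$ be nonempty subsets of $V=\{0,\dots,d-1\}$, and let $k\le n$. Suppose that there are $N$ exact covers, all of size $k$. Put $A_n:=\emptyset$ and*

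$$z_i:=\sum_{v\in A_i}(n+1)^v\quad(1\le i\le n),\qquad T:=\sum_{v\in V}(n+1)^v.$$

*Then exactly $N\cdot n!/(n-k)!$ bootstrap samples have sum $T$.*

*Proof.* The sample $(i_1,\dots,i_n)$ has sum $\sum_{v}c_v(n+1)^v$, where $c_v$ is the number of draws $j$ with $v\in A_{i_j}$. There are only $n$ draws, so $c_v\le n$, and the $c_v$ are the digits of the sum in base $n+1$. Hence the sum is $T$ if and only if every $c_v$ equals $1$. This says that the sample contains each index of some exact cover once and has the index $n$ in all other positions. The $k$ indices of a cover can be placed among the $n$ positions in $n!/(n-k)!$ ways. □

For example, a four-cycle gives $n=5$, the data $(7,42,252,217,0)$, and $T=259$. Its two perfect matchings appear as $7+252$ and $42+217$, and $2\cdot5\cdot4=40$ samples have sum $259$.

**Theorem 2.1.** *Exact evaluation of $G(\alpha)$ is $\#P$-hard, even for distinct data in $\mathbb N$.*

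*Proof.* Counting the perfect matchings of a simple bipartite graph with $k$ vertices on each side is $\#P$-hard [Valiant, 1979]. We may assume that the graph has at least $k$ edges, since otherwise the count is zero. Apply Lemma 2.1 to its edges $A_1,\dots,A_{n-1}$. The resulting data are distinct, and both they and $T$ have $O(k\log n)$ bits and can be computed in polynomial time. All sums are integers, so the number of perfect matchings is

$$N=\frac{(n-k)!}{n!}\;n^n\left(G\Bigl(\frac Tn\Bigr)-G\Bigl(\frac{T-1}{n}\Bigr)\right).\tag{2}$$

□

**Theorem 2.2.** *Exact evaluation of $H(\beta)$ is $\#P$-hard, even for distinct data in $\mathbb N$.*

*Proof.* The number $n^nG(\alpha)$ is an integer between $0$ and $n^n$. For $r\in\{1,\dots,n^n\}$, it is at least $r$ if and only if $H\bigl((r-\tfrac12)/n^n\bigr)\le\alpha$, by (1). Binary search on $r$ thus finds $G(\alpha)$ from $O(n\log n)$ values of $H$ for the same data, at levels with $O(n\log n)$ bits. □

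Both theorems also hold for positive data, since adding $1$ to every data point adds $1$ to every bootstrap mean.

**Remark 2.1 (Starting from #3SAT).** Valiant's theorem is only a convenience. A routine gadget lets us start instead from #3SAT, whose $\#P$-hardness is the counting form of the Cook–Levin theorem [Arora and Barak, 2009, Chapter 17].

Take a formula with $p$ variables and $q$ clauses, each a nonempty set of at most three literals. Let $V$ consist of the variables, the clauses, and the occurrences $(C,\ell)$ with $\ell\in C$. Use the following sets, of which there are at most $2p+7q$:

- $\{x\}\cup\{(C,\ell):C\ni\ell\}$, for each variable $x$ and each $\ell\in\{x,\neg x\}$;
- $\{C\}\cup\{(C,\ell):\ell\in F\}$, for each clause $C$ and each proper subset $F\subsetneq C$.

An exact cover has one set for each variable and one for each clause, so its size is $k=p+q$. The variable sets select a truth assignment and cover precisely the occurrences of true literals. The set for $C$ must then take $F$ to be the false literals of $C$, which is possible if and only if $C$ is satisfied. Hence exact covers correspond bijectively to satisfying assignments, and (2) counts them.

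### 2.2 Complexity of i.i.d. sums

The same instances give the corresponding statement about random variables.

**Corollary 2.1.** *It is $\#P$-hard to evaluate $\mathbb P(X_1+\dots+X_n\le x)$ exactly for i.i.d. random variables, even when they are uniform on a given set of $n$ distinct integers.*

*Proof.* If the set is $\{z_1,\dots,z_n\}$, the probability equals $G(x/n)$. Apply Theorem 2.1. □

## 3 A deterministic approximation algorithm

In this section, we approximate $H(\beta)$ by discarding the low-order bits of the data. The idea is that changing each data point by at most $\delta$ changes each bootstrap mean, and hence each quantile, by at most $\delta$. Section 3.1 bounds the error, and Section 3.2 bounds the running time.

### 3.1 An algorithm based on rounding

Let $z_1,\dots,z_n\in\{0,\dots,2^L-1\}$ with $L\ge1$. Let $\beta\in(0,1)$ and $\epsilon\in(0,1]$; for a larger tolerance, use $\epsilon=1$. Put

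$$K:=\lceil 2n/\epsilon\rceil,\qquad r:=\lceil\beta n^n\rceil.$$

For $0\le j\le L$, let $q_j$ be the $r$-th smallest of the $n^n$ bootstrap sums of the rounded data $\lfloor z_1/2^j\rfloor,\dots,\lfloor z_n/2^j\rfloor$, counted with multiplicity. Then $q_0=nH(\beta)$ and $q_L=0$.

> **Algorithm 1.**
>
> **Step 1:** For $0\le j\le L$ and $0\le s<K$, compute the number $C[j,s]$ of bootstrap samples of the data $\lfloor z_i/2^j\rfloor$ with sum at most $s$.
>
> **Step 2:** Given $\beta$, find the least $j$ with $q_j<K$, and return $\mathcal H(\beta):=2^jq_j/n+2^j-1$.

The table in Step 1 does not depend on $\beta$. We have $q_j<K$ if and only if $C[j,K-1]\ge r$, and in that case $q_j$ is the least $s$ with $C[j,s]\ge r$. Since $C$ is nondecreasing in both arguments, Step 2 amounts to two binary searches in the table.

**Lemma 3.1.** *For every $\beta\in(0,1)$, we have $H(\beta)\le\mathcal H(\beta)\le(1+\epsilon)H(\beta)$.*

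*Proof.* For every $j$, each $z_i$ exceeds $2^j\lfloor z_i/2^j\rfloor$ by an amount between $0$ and $2^j-1$. Summing over each sample and passing to the $r$-th smallest sum gives

$$2^jq_j\;\le\;nH(\beta)\;\le\;2^jq_j+n(2^j-1).\tag{3}$$

For the index $j$ chosen in Step 2, it follows that $H(\beta)\le\mathcal H(\beta)\le H(\beta)+2^j-1$. If $j=0$, the answer is exact. Otherwise $q_{j-1}\ge K$, and (3) at $j-1$ gives $nH(\beta)\ge2^{j-1}K\ge2^jn/\epsilon$. Thus $2^j\le\epsilon H(\beta)$. □

### 3.2 Bit complexity

We count bit operations with random access to memory, and we regard $\epsilon$ and $\beta$ as supplied through the integers $K$ and $r$. Two $b$-bit integers can be multiplied in $\tilde O(b)$ bit operations [Schönhage and Strassen, 1971].

**Theorem 3.1.** *For $n$ nonnegative integers of at most $L$ bits and $0<\epsilon\le1$, Algorithm 1 builds its table in $\tilde O(n^2L/\epsilon)$ bit operations. For any $\beta\in(0,1)$, two binary searches in this table then give a value between $H(\beta)$ and $(1+\epsilon)H(\beta)$.*

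*Proof.* By Lemma 3.1, it remains to bound the cost of Step 1. Fix $j$ and let $P(t):=\sum_{i=1}^n t^{\lfloor z_i/2^j\rfloor}$. Expanding the product shows that the coefficient of $t^s$ in $P(t)^n$ is the number of samples with rounded sum $s$. Row $j$ of the table therefore consists of the partial sums of the coefficients of $P(t)^n \bmod t^K$.

After recording the bit lengths of the data once, we can form $P(t)\bmod t^K$ from the length and the leading $O(\log K)$ bits of each $z_i$. This costs $O(n\log(KL))$ bit operations. We then obtain $P(t)^n\bmod t^K$ by repeated squaring, with $O(\log n)$ products, each reduced modulo $t^K$.

Every product is coefficientwise at most $P(t)^m$ for some $m\le n$. Its coefficients are thus at most $n^n<2^M$, where $M:=n\lceil\log_2n\rceil+1$. Substituting $t=2^M$ [Kronecker, 1882] turns the product into a multiplication of two $KM$-bit integers, and the digits of the result in base $2^M$ are the desired coefficients. The products and partial sums for one row therefore cost $\tilde O(KM)=\tilde O(n^2/\epsilon)$. There are $L+1$ rows. □

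Fast multiplication is needed only for the improved running time. Multiplying by $P(t)$ term by term, $n$ times over, takes $O(n^2K)$ additions of $M$-bit integers per row. This already gives the bound $\tilde O(n^4L/\epsilon)$ of Bertsimas and Sturt.

## 4 Conclusion

The hardness of the exact bootstrap follows because $n$ draws of numbers with digits $0$ and $1$ produce no carry in base $n+1$. The approximation scheme for nonnegative data follows because rounding the data moves no quantile by more than the rounding error. Like the original reduction, ours queries $H$ at levels that depend on the instance, so it does not address the complexity of $H(\beta)$ at a fixed level such as $\beta=0.025$.
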